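# On-Line Blind Separation in Polynomial Time — Global Convergence of the Natural Gradient for Two Classes of Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the on-line natural gradient rule separates $n$ independent sources in polynomial time, with high probability, from every nonsingular initial matrix. The rule has a small constant learning rate and uses no whitening, clipping, restarts or added noise. Two settings are covered. In the first, the nonlinearity is the usual $\tanh$, and the sources are Gaussian scale mixtures whose variances have increasing failure rate, such as Laplace and logistic sources. In the second, the nonlinearity is a sigmoid of polynomially small gain, and the sources need only bounded densities, exponential tails and kurtoses of one sign. The number of samples is polynomial in $n$, the source bounds, the inverse gain, the initial output scale and the inverse accuracy. The cost of ill-conditioning is found to leading order: it is $\eta^{-1}\log\kappa$ samples, where $\eta$ is the learning rate and $\kappa$ is the norm of the inverse of the initial system matrix.

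## 1 Introduction

Amari [1997] derived a natural gradient on the group of nonsingular matrices from an invariance principle, and noted how well it separates mixed signals. The resulting rule (Amari, Cichocki and Yang [1996], Cardoso and Laheld [1996]) is the standard form of the Infomax algorithm of Bell and Sejnowski [1995]. Invariance implies that the mixing matrix affects only the initial condition. It does not show that the rule finds the sources from that condition, or how long this takes. The present paper answers both questions for two classes of sources.

Local stability of the separating solutions was determined by Amari, Chen and Cichocki [1997]; see also Forré [2026]. Cheung and Xu [2000] proved global convergence for two channels with a cubic nonlinearity. Xu [2007] studied a simplified kurtosis criterion, and D. Jin [2026] classified the local maxima of the entrywise $\ell_4$ norm on the orthogonal group. Ablin et al. [2019] obtained descent guarantees by changing the algorithm. Ge and Ma [2010] found spurious solutions numerically even when the kurtosis signs of the model are correct.

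Polynomial bounds are known for algorithms built on fourth moments (Frieze et al. [1996], Arora et al. [2012], Ge et al. [2015]). We know of none for the natural gradient rule itself. Our exponent is large and has not been optimized. We do not claim that the rule is faster than those algorithms.

We first show, for our two classes, that a matrix with a small gradient either is nearly separating or has a direction of inverse-polynomial negative curvature. The direction has rank two and is attached to an extremal entry. This is the counterpart of a device for the orthogonal $\ell_4$ problem, which is our small-gain limit and for which we claim no novelty. At unit gain we need a moment inequality for random variances. We also show that the sampling noise excites every direction.

We then follow the stochastic trajectory. Two identities of the natural gradient keep it bounded and remove ill-conditioning at a fixed exponential rate. Escape from saddles is proved by comparing two trajectories, an idea of C. Jin et al. [2017]. The use of sampling noise for this purpose follows Daneshmand et al. [2018].

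## 2 On-line blind separation by the natural gradient

Let $s_0,s_1,\dots$ be independent copies of a vector $s\in\mathbb R^n$, $n\ge2$, whose components $s^j$ are independent with mean zero and variance one. We observe $x_t=A_ts_t$, where $A_t$ is unknown and nonsingular. The learning rule is

$$y_t=W_tx_t,\qquad W_{t+1}=W_t+\eta\,\{I-\varphi(y_t)y_t'\}\,W_t, \tag{1}$$

where $\varphi$ acts on each component. The system matrix is $C_t=W_tA_t$. Matrix norms and inner products are those of Frobenius.

Let $\gamma_j=\mathbb E(s^j)^4-3$. Fix $M\ge n$ such that, for all $j$,

$$|\gamma_j|\ge 1/M,\qquad \mathbb E\exp(|s^j|/M)\le2. \tag{2}$$

We assume one of the following conditions.

**(A)** The nonlinearity is $\varphi=\tanh$, and we put $\beta=1$. Each source is $s^j=\sqrt{V_j}\,Z_j$, where $Z_j$ is standard normal and independent of $V_j\ge0$. Each $V_j$ has increasing failure rate (IFR), meaning that $\log \Pr(V_j>v)$ is concave on $\mathbb R$.

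**(B)** The sources have densities bounded by $M$, and all $\gamma_j$ have the same sign. The nonlinearity is $\varphi(y)=f(\beta y)/\beta$, where $f=\tanh$ for the positive sign and $f=\tanh+\frac23\tanh^3$ for the negative sign. The gain satisfies $0<\beta\le M^{-K_0}$, where $K_0$ is a sufficiently large absolute constant.

The Laplace, logistic and hyperbolic secant laws satisfy (A), since their variances $V_j$ are sums of independent exponential variables. Condition (B) allows skewed and multimodal sources. In both cases the sources may have different laws, and $0<\varphi'\le2$.

Put $\pi_j(r)=\mathbb E[rs^j\varphi(rs^j)]$. The ratio $\pi_j(r)/r$ increases for $r>0$, and $\pi_j(r)\le2r^2$. Hence $\pi_j(r)=1$ has a unique positive root $r_j$, and $r_j\ge1/2$. Let $\mathcal S$ consist of the matrices $\operatorname{diag}(\pm r_j)$ and their row permutations. These are the separating equilibria.

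**Theorem 1.** There is an absolute constant $K$ with the following property. Assume (2) and either (A) or (B). Let $C_0$ be nonsingular, and let

$$\kappa=\max(1,\|C_0^{-1}\|),\qquad N\ge\max(M/\beta,\|C_0\|),\qquad e^{-N}\le\eta\le N^{-3K}.$$

The mixing matrix may be fixed, or may drift deterministically with $\|A_t^{-1}A_{t+1}-I\|\le N^{-K}\eta^{3/2}$. Then, with probability at least $1-e^{-N}$, the following hold for all $t\le e^{2N}$:

$$\operatorname{dist}(C_t,\mathcal S)\le N^K\sqrt\eta\quad\text{if}\quad \eta t\ge(1+\sqrt\eta)\log\kappa+N^K, \tag{3}$$

$$\operatorname{dist}(C_t,\mathcal S)>1/4\quad\text{if}\quad \eta t\le(1-\sqrt\eta)\log\kappa-N^K. \tag{4}$$

To obtain accuracy $\varepsilon<1$ with failure probability $\alpha<1$, take $N$ to be also at least a large absolute multiple of $\log\{(2+\log\kappa)/(\varepsilon\alpha)\}$, and put $\eta=\varepsilon^{2}N^{-3K}$. Then

$$\lceil\varepsilon^{-2}N^{3K}(2\log\kappa+N^K)\rceil$$

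samples suffice.

The conventional gradient depends on $\kappa$ quite differently. For fixed $A$, its averaged flow is $\dot W=(W')^{-1}-\mathbb E[\varphi(y)x']$, so $\frac d{dt}\|W\|^2\le2n$. Being within $1/4$ of $\mathcal S$ requires $\|W\|\ge\|A^{-1}\|/4$. From $W_0=I$, this flow therefore needs time at least $\kappa^2/(32n)-1/2$. The corresponding term in (3) is $\log\kappa$.

## 3 Gradient and Hessian in the space of matrices

Let $y=Cs$ and $h(y)=\int_0^y\varphi$. Define

$$\Phi(C)=\sum_i\mathbb E\,h(y_i),\qquad L(C)=\Phi(C)-\log|\det C|,$$

$$G(C)=\mathbb E[\varphi(y)y'],\qquad g(C)=G(C)-I.$$

The function $U\mapsto L((I+U)C)$ has gradient $g(C)$ at $U=0$. Its Hessian $\mathcal H=\mathcal H_C$ is given by

$$\langle U,\mathcal HU\rangle=\operatorname{tr}U^2+\sum_i\mathbb E[\varphi'(y_i)(Uy)_i^2]. \tag{5}$$

Differentiation also gives

$$g((I+U)C)=g(C)+\mathcal HU+g(C)U'+o(\|U\|). \tag{6}$$

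**Theorem 2.** Assume (2) and either (A) or (B). There is an absolute constant $K_1$ such that the following holds with $\lambda=(\beta/M)^{K_1}$. If $\|g(C)\|\le\lambda$, then either $\mathcal H_C$ has an eigenvalue at most $-\lambda$, or

$$\operatorname{dist}(C,\mathcal S)\le\|g(C)\|/\lambda .$$

At every point of $\mathcal S$, we have $g=0$ and $\mathcal H\succeq\lambda I$.

## 4 An inequality for random variances

We use two standard facts (Barlow and Proschan [1975], Chapter 4). Let $V\ge0$ be IFR with mean one, and let $\mathcal E$ be standard exponential. Then $\mathbb Ek(V)\le\mathbb Ek(\mathcal E)$ for convex $k$, and $\Pr(V\le v)\le v$ for $0\le v<1$.

For a random variable $X\ge0$ and a number $z>0$, put

$$\Xi(z)=\min_m\mathbb E\frac{(X-m)^2}{(X+z)^{3/2}},\qquad \Gamma(z)=-\operatorname{Cov}\{X,(X+z)^{-1/2}\}.$$

**Lemma 1.** Let $X$ be IFR and nonconstant. Then $\Xi(z)\ge\Gamma(z)$. If $z\ge\mathbb EX/49$, then $\Xi(z)\ge(1+c)\Gamma(z)$, where $c>0$ is absolute.

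*Proof.* First let $X=\mathcal E$. Put $m_k=\mathbb E[X^k(X+z)^{-3/2}]$ and $\mu=m_1/m_0$. Then $0<\mu<1$, because the weight is decreasing. Integration by parts gives $\Gamma=m_1/2$, while the definition gives $\Gamma=m_1+zm_0-m_2-zm_1$. Since $\Xi=m_2-m_1^2/m_0$,

$$\Xi-\Gamma=m_0D,\qquad D=z-\mu(\mu+z).$$

The function $J(z)=\mathbb E(X+z)^{-1/2}=m_0(\mu+z)$ satisfies $J'=-m_0/2=J-z^{-1/2}$. Also $m_0'=m_0-z^{-3/2}$. These identities give

$$\mu'=\frac{\mu/2-D}{z},\qquad D'=\frac{1+2\mu+z}{z}\,D-\frac\mu2 .$$

If $D\le0$ somewhere, then afterwards $D<0$ and $D'\le D$, so $D\to-\infty$. But $\mu<1$ implies $D>-1$. Hence $\Xi/\Gamma>1$ everywhere. The ratio is continuous and tends to $2$ as $z\to\infty$, so it is at least $1+c$ for $z\ge1/49$.

For general $X$, put $T=X+z$ and $J_a=\mathbb ET^a$. Then

$$\Xi=J_{1/2}-J_{-1/2}^2/J_{-3/2},\qquad \Gamma=J_1J_{-1/2}-J_{1/2}. \tag{7}$$

Compare $T$ with $T_\theta=\mathbb ET-\theta+\theta\mathcal E$, which has the same mean. Jensen's inequality at $\theta=0$ and the convex comparison at $\theta=\mathbb EX$ give a $\theta\in(0,\mathbb EX]$ with $\mathbb ET_\theta^{-1/2}=J_{-1/2}$.

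By log-concavity, the set where $\Pr(T>t)>\Pr(T_\theta>t)$ is an interval. The function

$$F(t)=\int_t^\infty\{\Pr(T>v)-\Pr(T_\theta>v)\}\,dv$$

vanishes at $z$ and at infinity. It is therefore nonnegative before some point $t_1$ and nonpositive after it. For every power function $k$,

$$\mathbb Ek(T)-\mathbb Ek(T_\theta)=\int_z^\infty k''F.$$

In particular, $\int t^{-5/2}F=0$. Inserting the factors $t-t_1$ and $1/t-1/t_1$ gives $\int t^{-3/2}F\le0$ and $\int t^{-7/2}F\ge0$.

Thus $J_{1/2}$ and $J_{-3/2}$ are at least as large for $T$ as for $T_\theta$. By (7), so is $\Xi/\Gamma$. By scaling, the ratio for $T_\theta$ is the exponential ratio at the shift $(\mathbb ET-\theta)/\theta\ge z/\mathbb EX$. ∎

## 5 Curvature and noise near an equilibrium

In this section and the next, $O(\cdot)$, $\lesssim$, $\gtrsim$ and $\asymp$ hide factors $M^k$ with absolute exponents $k$. Powers of $\beta$ are shown explicitly. The constant $K_0$ is chosen after all these exponents.

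Let $c_i$ be the $i$-th row of $C$. Put

$$u_i=\mathbb E\varphi'(y_i),\qquad a_{ij}=\int_0^1\mathbb E[(s^j)^2\varphi'(y_i-tC_{ij}s^j)]\,dt .$$

The matrix $B=\mathbb E[\varphi(y)s']$ has entries $B_{ij}=a_{ij}C_{ij}$, and $G=BC'$. Define

$$P_{ij}=a_{ij}C_{ij}^2,\qquad \delta_{ij}=\frac{u_i}{a_{ij}}-1,\qquad R_k(d)=\sum_la_{kl}d_l^2-\mathbb E[\varphi'(y_k)(d\cdot s)^2].$$

Write $\epsilon=\|g(C)\|$. Put $\nu=\epsilon$ under (A) and $\nu=\epsilon+\beta^4$ under (B). The coordinate vectors are denoted by $e_j$.

**Lemma 2.** Suppose $\epsilon\le1/2$.

(a) We have $|c_i|,u_i,a_{ij}\asymp1$ and $\|C^{-1}\|\lesssim1$. Moreover $B'=C^{-1}+O(\epsilon)$, and every row and column sum of $P$ is $1+O(\epsilon)$.

(b) We have $\delta_{ij}=\beta^2w_{ij}P_{ij}+O(\nu)$ with $w_{ij}\asymp1$.

(c) For $k\ne i$, we have $R_k(c_i)\ge-O(\nu)$.

(d) There is $w\gtrsim1$ such that, with $p=P_{ij}$ and $q=1-p$,

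$$R_i(e_j-B_{ij}c_i)/a_{ij}\ge q^2(\delta_{ij}+\beta^2wp)-O(\nu).$$

*Proof.* We have $1/2\le G_{ii}\le3/2$ and $|y|-1\le y\varphi(y)\le2y^2$. Hölder's inequality gives

$$\mathbb E|y_i|\ge|c_i|^3/(\mathbb Ey_i^4)^{1/2}\gtrsim|c_i|. \tag{8}$$

Hence $1/2\le|c_i|\lesssim1$. Under (A), $\mathbb Ey_i^4\le6|c_i|^4$, so $|c_i|\le7$. The identity $(C')^{-1}=G^{-1}B$ now gives (a), except for the bounds on $u_i$ and $a_{ij}$, which are proved below.

*Case (A).* The density $\frac12\operatorname{sech}^2$ has characteristic function $\prod_{k\ge1}(1+\omega^2/4k^2)^{-1}$. It is thus a Gaussian scale mixture with variance $V_0=\sum_k\mathcal E_k/(2k^2)$, where the $\mathcal E_k$ are independent standard exponentials. We take $V_0$ independent of the sources. For standard normal $Z$,

$$\psi(v):=\mathbb E\varphi'(\sqrt vZ)=c_0\,\mathbb E(v+V_0)^{-1/2},\qquad c_0=\sqrt{2/\pi}. \tag{9}$$

The function $\psi$ is convex and decreasing. Its derivative $\psi'(v)=\frac12\mathbb E\varphi'''(\sqrt vZ)$ is bounded.

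Put $S_k=\sum_lC_{kl}^2V_l$. Gaussian integration by parts, given the variances, yields

$$u_k=\mathbb E\psi(S_k),\qquad a_{kl}=\mathbb E[V_l\psi(S_k)],$$

$$R_k(d)=-2\,\mathbb E\Big[\psi'(S_k)\Big(\sum_lC_{kl}d_lV_l\Big)^2\Big]\ge0. \tag{10}$$

This proves (c). Jensen's inequality gives $\psi(98)\le u_k,a_{kl}\le1$, completing (a).

If $C_{ij}=0$, then $\delta_{ij}=0$, and (b) and (d) hold. Otherwise put $X=C_{ij}^2V_j$, $Y=S_i-X$ and $z=Y+V_0$. For $d=e_j-B_{ij}c_i$, the sum in (10) is $(qX-pY)/C_{ij}$. Conditioning on $Y$ and $V_0$ gives

$$p\,\delta_{ij}=c_0\mathbb E\Gamma(z),\qquad p\,R_i(d)/a_{ij}\ge c_0q^2\,\mathbb E\Xi(z). \tag{11}$$

The event $1\le z\le100$ has probability bounded below by an absolute constant. Let $\tilde V_j$ be an independent copy of $V_j$, and put $\Omega=(100+49V_j+49\tilde V_j)^{3/2}$. On that event, the Cauchy–Schwarz inequality gives

$$\Gamma(z)\ge\frac{C_{ij}^4}4\,\mathbb E\frac{(V_j-\tilde V_j)^2}{\Omega}\ge\frac{C_{ij}^4(\operatorname{Var}V_j)^2}{\mathbb E[(V_j-\tilde V_j)^2\Omega]}\gtrsim p^2,$$

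since $\operatorname{Var}V_j=\gamma_j/3$. Conversely, $p\delta_{ij}=-\operatorname{Cov}\{X,\psi(X+Y)\}\lesssim p^2$, since $\psi$ is Lipschitz. This proves (b). Lemma 1 gives $\mathbb E\Xi(z)-\mathbb E\Gamma(z)\gtrsim p^2$, so (11) proves (d).

*Case (B).* Let $\sigma$ be the common sign of the $\gamma_j$. Then $\varphi'(y)=1-\sigma\beta^2y^2+O(\beta^4y^4)$. Taking expectations gives, for $|d|\lesssim1$,

$$u_k=1-\sigma\beta^2|c_k|^2+O(\beta^4),\qquad a_{kl}=u_k-\tfrac13\beta^2|\gamma_l|C_{kl}^2+O(\beta^4),$$

$$R_k(d)=\tfrac23\beta^2\sum_l|\gamma_l|C_{kl}^2d_l^2+2\sigma\beta^2(c_k\cdot d)^2+O(\beta^4).$$

This completes (a) and gives (b) with $w_{ij}=|\gamma_j|/3$. For the pairs $(k,d)$ in (c) and (d), we have $(Bd)_k=O(\epsilon)$, so $c_k\cdot d=O(\epsilon+\beta^2)$. This gives (c). Keeping only the term $l=j$, where $d_j=q$, gives (d). ∎

**Lemma 3.** If $\epsilon\le1/2$, then $\operatorname{Var}\{\varphi(y)'Uy\}\gtrsim\beta^4\|U\|^2$ for every matrix $U$.

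*Proof.* Write $Q(y)=\varphi(y)'Uy$.

Under (A), all $V_j$ lie in $[1/(4n),4n]$ with probability at least $1/2$. Condition on such variances. Then $y$ is normal with covariance $\Sigma$, and $\|\Sigma^{\pm1}\|\lesssim1$. The Hermite expansion gives

$$\operatorname{Var}Q\ge\lambda_{\min}(\Sigma)^r\,\|\mathbb E\nabla^rQ\|^2/r!\qquad(r\ge1).$$

For $k\ne i$, we have $\mathbb E\,\partial_i^3\partial_kQ=2\psi'(\Sigma_{ii})U_{ik}$, and $|\psi'(\Sigma_{ii})|\gtrsim1$ by (9). This controls the off-diagonal entries of $U$. With $v=\Sigma_{ii}$,

$$\mathbb E\,\partial_i^2Q=2\{\psi(v)+v\psi'(v)\}U_{ii}+O\big(\max_{k\ne i}|U_{ik}|\big).$$

By (9), the coefficient of $U_{ii}$ is at least $\psi(v)\gtrsim1$. This controls the diagonal. The unconditional variance is at least the mean of the conditional variance.

Under (B),

$$Q=y'Uy-\tfrac13\sigma\beta^2\sum_{i,k}U_{ik}y_i^3y_k+O(\beta^4\|U\|)\quad\text{in }L^2 .$$

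Since $\|C^{\pm1}\|\lesssim1$, the quartic sum, written in the variables $s^j$, has coefficient norm $\gtrsim\|U\|$. A monic polynomial in $s^j$ of degree at most four has $L^2$ norm $\gtrsim1$, because $s^j$ is at distance at least $1/(16M)$ from all its roots with probability at least $1/2$. Expand in products of the monic orthogonal polynomials of the sources. The terms of total degree four give the polynomial part of $Q$ a standard deviation $\gtrsim\beta^2\|U\|$. This dominates the remainder when $K_0$ is large. ∎

## 6 A small gradient means a saddle or near separation

We prove Theorem 2. We shall fix a small inverse power $\theta$ of $M$, and then require $\nu/\beta^2$ to be below a still smaller inverse power of $M$. The latter holds when $K_0$ and $K_1$ are large. Call an entry $(i,j)$ *large* if $P_{ij}\ge1-\theta$.

*First case: some row has no large entry.* That row has an entry with $P_{ij}\ge1/(2n)$. Choose $(i,j)$ to maximize $\delta_{ij}$ among all entries that are not large. Write $a=a_{ij}$, $p=P_{ij}$, $q=1-p$ and $\delta=\delta_{ij}$.

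Lemma 2(b) gives $\delta\gtrsim\beta^2$, and hence $p\gtrsim1$, with exponents independent of $\theta$. Take $\theta$ below half this lower bound on $p$. By the row and column sums, neither row $i$ nor column $j$ contains a large entry. Thus $\delta_{il},\delta_{kj}\le\delta$ for all $k,l$. Since $\delta_{kl}\ge-O(\nu)$,

$$\frac{a\,a_{kl}}{a_{il}a_{kj}}=\frac{(1+\delta_{il})(1+\delta_{kj})}{(1+\delta)(1+\delta_{kl})}\le1+\delta+O(\nu). \tag{12}$$

Consider the direction

$$\Delta=e_ie_j'-a\,Ce_je_i'C,\qquad U=\Delta C^{-1}.$$

The rows of $\Delta$ are $\Delta_i=e_j-B_{ij}c_i$ and $\Delta_k=-aC_{kj}c_i$ for $k\ne i$. Using $B_{ij}^2=ap$, Lemma 2(a) and (12), we obtain

$$\operatorname{tr}U^2=(C^{-1})_{ji}^2-2a+ap=-2aq+O(\nu),$$

$$\sum_la_{il}\Delta_{il}^2=a(1-2p+pG_{ii})=aq+O(\nu),$$

$$\begin{aligned}\sum_{k\ne i}\sum_la_{kl}\Delta_{kl}^2&=ap\sum_{k\ne i}P_{kj}+a\sum_{k\ne i,\ l\ne j}P_{kj}P_{il}\frac{a\,a_{kl}}{a_{il}a_{kj}}\\&\le apq+aq^2(1+\delta)+O(\nu).\end{aligned}$$

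These three quantities sum to at most $aq^2\delta+O(\nu)$. By (5), subtracting $\sum_kR_k(\Delta_k)$ from their sum gives the Hessian. Lemma 2(c) and (d) yield

$$\langle U,\mathcal HU\rangle\le-a\beta^2wpq^2+O(\nu).$$

Here $q>\theta$ and $\|U\|\lesssim1$. Hence $\mathcal H$ has a negative eigenvalue of magnitude $\gtrsim\beta^2$.

*Second case: every row has a large entry.* The column sums force these entries into distinct columns. Permute the rows to place them on the diagonal. The off-diagonal part of $C$ then has norm $\chi\lesssim\sqrt\theta$.

Put $b_{il}=a_{il}/u_i=1/(1+\delta_{il})$. By Lemma 2(b), all differences $b_{il}-b_{kl}$ are $O(\beta^2)$. For small $\theta$ and $k\ne i$, we also have $b_{ki}-b_{ii}\gtrsim\beta^2$.

Fix $i\ne k$, and let $x=C_{ii}C_{ki}$ and $\tilde x=C_{ik}C_{kk}$. We have $G_{ik}/u_i=\sum_lb_{il}C_{il}C_{kl}=O(\epsilon)$, and likewise for $G_{ki}/u_k$. The first relation and the difference of the two give

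$$b_{ii}x+b_{ik}\tilde x=O(\epsilon+\chi^2),$$

$$\frac{b_{ki}-b_{ii}}{\beta^2}\,x-\frac{b_{ik}-b_{kk}}{\beta^2}\,\tilde x=O(\epsilon/\beta^2+\chi^2).$$

The four coefficients have magnitude $\asymp1$ and signs $+,+,+,-$. The determinant therefore has magnitude $\gtrsim1$. Solving and summing over pairs gives $\chi\lesssim\epsilon/\beta^2+\chi^2$, with exponents independent of $\theta$. For small $\theta$, this implies $\chi\lesssim\epsilon/\beta^2$.

Next, $\pi_i(|C_{ii}|)=G_{ii}+O(\chi)$. Since $\pi_i(r)/r$ increases, $|C_{ii}|/r_i$ lies between $1$ and $\pi_i(|C_{ii}|)$. Hence $\operatorname{dist}(C,\mathcal S)\lesssim\epsilon/\beta^2$.

Finally, take $C\in\mathcal S$, which we may assume diagonal. Independence gives $g=0$. The form (5) splits into terms in $U_{ii}^2$, with coefficients at least one, and blocks in $(U_{ik},U_{ki})$ of the form

$$\begin{pmatrix}u_ir_k^2&1\\1&u_kr_i^2\end{pmatrix}.$$

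Each block has positive trace $\lesssim1$ and determinant $(1+\delta_{ii})(1+\delta_{kk})-1\gtrsim\beta^2$. This proves Theorem 2. ∎

## 7 The natural gradient separates in polynomial time

We prove Theorem 1. The order symbols now hide absolute powers of $N$, so that $\beta,\lambda\gtrsim1$. Auxiliary constants are fixed in the order in which they appear. The constant $K$ is fixed last, and no hidden exponent depends on it. The hypothesis $e^{-N}\le N^{-3K}$ makes $N$ large when $K$ is large. All times are at most $e^{2N}$.

For the analysis only, replace $s_t$ by zero whenever a component exceeds $N^3$ in absolute value. By (2), this changes the trajectory with probability $O(e^{2N-N^2})$. While $\|C_t\|\lesssim1$,

$$I-\varphi(y_t)y_t'=-g(C_t)+\xi_t+O(e^{-N^2/2}),$$

where $\xi_t$ is a martingale difference and $\|\xi_t\|\lesssim1$. The replacement changes covariances by $O(e^{-N^2/2})$, so Lemma 3 remains valid for $\xi_t$. On the same region, the first two derivatives of $g$ are $O(1)$.

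We use the exponential supermartingale form of the Azuma–Hoeffding inequality. Let $\zeta_k$ be real martingale differences with predictable bounds $|\zeta_k|\le b_k$, and fix $a>0$. Except with probability $O(e^{2N-N^2})$,

$$\sum_{k=t_0}^{t-1}\zeta_k\le\frac a2\sum_{k=t_0}^{t-1}b_k^2+\frac{N^2}{a}\qquad\text{for all }t_0<t. \tag{13}$$

**Step 1. The outputs stay bounded.** We have $|y|-1\le h(y)\le y^2$, so $\Phi(C_0)\le N^2$. Stop the process when $\Phi>N^2+1$. Before this time, $\|C_t\|\lesssim1$ by (8).

Convexity of $h$ gives $\operatorname{tr}G\ge\Phi$. When $\Phi\ge N^2\ge2n$, the drift of $\Phi$ therefore satisfies

$$\langle G,I-G\rangle\le\operatorname{tr}G-(\operatorname{tr}G)^2/n\le-2n. \tag{14}$$

After the Taylor error and the motion of $A_t$ are included, the increment of $\Phi$ is at most $-\eta+\eta\langle G,\xi_t\rangle$. Apply (13) with $a\eta$ a small inverse power of $N$. Then $\Phi$ rises by only $O(\eta)$ on any stretch above $N^2$. A single step also changes $\Phi$ by $O(\eta)$. Outside the exceptional event, the process is never stopped.

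**Step 2. Ill-conditioning decays at unit rate.** Let $\kappa_t=\|C_t^{-1}\|$. For fixed $A$, the Sherman–Morrison formula gives

$$(1+\eta)C_{t+1}^{-1}=C_t^{-1}+\tilde\eta\,C_t^{-1}\varphi(y_t)y_t',\qquad \tilde\eta=\frac{\eta}{1+\eta-\eta y_t'\varphi(y_t)}\in(0,2\eta].$$

Because $C_t^{-1}y_t=s_t$, the cross term in the squared norm contains only one factor $C_t^{-1}$:

$$(1+\eta)^2\kappa_{t+1}^2=\kappa_t^2+2\tilde\eta\,s_t'C_t^{-1}\varphi(y_t)+\tilde\eta^2|C_t^{-1}\varphi(y_t)|^2|y_t|^2. \tag{15}$$

Thus $\kappa_{t+1}=\{1-\eta+O(\eta^2)\}\kappa_t+O(\eta)$. Motion of $A_t$ contributes a factor $1+O(N^{-K}\eta^{3/2})$. Iteration gives

$$\kappa_0e^{-(1+\sqrt\eta/2)\eta t}-O(1)\le\kappa_t\le\kappa_0e^{-(1-\sqrt\eta/2)\eta t}+O(1).$$

Within distance $1/4$ of $\mathcal S$, we have $\kappa_t\le4\sqrt n$. The lower bound therefore proves (4). The upper bound gives $\kappa_t\lesssim1$ from time

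$$t_1=\lceil\eta^{-1}(1+\sqrt\eta)\log\kappa\rceil$$

onwards. From then on, the motion of $A_t$ can be written as a multiplication on the left:

$$C_{t+1}=\{I+\eta(-g(C_t)+\xi_t+E_t)\}C_t,\qquad\|E_t\|\lesssim N^{-K}\sqrt\eta. \tag{16}$$

**Step 3. Large gradients are rare.** After $t_1$ we have $|L(C_t)|\lesssim1$, and

$$L(C_{t+1})-L(C_t)\le-\tfrac34\eta\|g(C_t)\|^2+\eta\langle g(C_t),\xi_t\rangle+O(\eta^2).$$

By (13), the sum of the martingale terms is at most $\frac14\eta\sum\|g(C_t)\|^2+O(\eta)$. Hence

$$\eta\sum_{t_1\le t\le t_1+\eta^{-2}}\|g(C_t)\|^2\lesssim1. \tag{17}$$

**Step 4. Capture by a separating solution.** Around a base point $\bar C$, write $C_t=(I+X_t)\bar C$. Equation (16) becomes

$$X_{t+1}=X_t+\eta v(X_t)+\eta(\xi_t+E_t)(I+X_t),$$

where $v(X)=-g((I+X)\bar C)(I+X)$. By (6), for $\|X\|\le1/2$,

$$Dv(X)=-\mathcal H_{\bar C}+O(\|g(\bar C)\|+\|X\|). \tag{18}$$

Let $\bar C\in\mathcal S$. By Theorem 2, there is $\rho_*\gtrsim1$ such that $\langle X,v(X)\rangle\le-\lambda\|X\|^2/2$ for $\|X\|\le\rho_*$. Suppose that $\|X\|\le\rho_*/2$ at some stopping time. Until exit from the ball of radius $\rho_*$, inequality (13) gives, for all later $t_0<t$,

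$$\|X_t\|^2\le\|X_{t_0}\|^2+b\eta-\eta\sum_{k=t_0}^{t-1}\big(\tfrac\lambda2\|X_k\|^2-b\eta\big),\qquad1\le b\lesssim1 .$$

Put $\ell=4b\eta/\lambda$. When $\|X_k\|^2\ge\ell$, the summand is at least $\lambda\|X_k\|^2/4$. Thus $\|X\|^2$ rises by at most $b\eta$ on a stretch above $\ell$. One step from below $\ell$ ends below $2\ell$. In particular, the process never leaves the ball.

The same inequality shows that any value of $\|X\|^2$ above $2\ell$ is halved within $\lceil8/(\lambda\eta)\rceil$ steps. Since $\ell\ge e^{-N}$, at most $2N$ halvings are needed. After $O(1/\eta)$ steps, we therefore have $\|X_t\|^2\le3\ell\lesssim\eta$ for the rest of the run.

**Step 5. Escape from a saddle.** Put $\tau=4N/\lambda$ and $m=\lceil\tau/\eta\rceil$. We shall choose a small inverse power $\rho$ of $N$. We then choose an inverse power $\epsilon_*\le\rho/(10\tau)$ so small that $\epsilon_*\le\lambda$, and that distance $\epsilon_*/\lambda$ from $\mathcal S$ implies the hypothesis of Step 4.

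Suppose the current point $\bar C$ has $\|g(\bar C)\|\le\epsilon_*$, and that the least eigenvalue of $\mathcal H=\mathcal H_{\bar C}$ is $-\Lambda\le-\lambda$. We claim that, with conditional probability $\gtrsim1$, the gradient norm exceeds $\epsilon_*$ within $m$ steps.

Count time from this moment, and run two independent copies $X_t,\tilde X_t$ from zero. Let $T$ be the first time that either has norm above $\rho$. For $t<T$, equation (18) shows that $d_t=X_t-\tilde X_t$ satisfies

$$d_{t+1}=(I-\eta\mathcal H)d_t+\eta\zeta_t+\eta w_t,\qquad\|w_t\|\lesssim\rho\|d_t\|+N^{-K}\sqrt\eta .$$

Here $\zeta_t$ is a martingale difference of size $O(1)$. Let $U$ be a unit eigenvector for $-\Lambda$. For small $\rho$, Lemma 3 applies throughout the ball, so $\langle U,\zeta_t\rangle$ has conditional variance $\gtrsim1$.

Put $D_t=d_t/(1+\eta\Lambda)^t$, and let $z_t$ be the $L^2$ norm of $D_t1_{\{t<T\}}$. The operator norm of $I-\eta\mathcal H$ is $1+\eta\Lambda$. Hence

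$$z_{t+1}\le\{z_t^2+O(\eta^2)\}^{1/2}+O(\eta\rho)z_t+O(N^{-K}\eta^{3/2}).$$

For small $\rho$, induction gives $z_t\lesssim\sqrt\eta$ for $t\le m$, with an exponent independent of $\rho$. It follows that

$$\langle U,D_{m\wedge T}\rangle=\mathcal M+\mathcal R,\qquad \mathcal M=\sum_{t<m\wedge T}\frac{\eta\langle U,\zeta_t\rangle}{(1+\eta\Lambda)^{t+1}},$$

where $\|\mathcal R\|_{L^2}\lesssim(\rho+N^{-K})\sqrt\eta$. Azuma's inequality gives $\|\mathcal M\|_{L^4}\lesssim\sqrt\eta$.

If $\Pr(T\le m)\le1/2$, summing conditional variances and using $\Lambda\lesssim1$ gives $\|\mathcal M\|_{L^2}\gtrsim\sqrt\eta$. On the event $T>m$, we have $\|D_m\|\le2\rho e^{-\lambda\tau/2}\le\eta$. Therefore

$$\|\mathcal M\|_{L^2}\le\eta+\|\mathcal R\|_{L^2}+\Pr(T\le m)^{1/4}\|\mathcal M\|_{L^4}.$$

Fix $\rho$ small enough that, for large $K$, the first two terms are at most half the left side. In either case, $\Pr(T\le m)\gtrsim1$. By symmetry, a single copy leaves the ball with probability $\gtrsim1$.

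Until that copy leaves, its accumulated noise is $O(\sqrt\eta)$, except with probability $O(e^{2N-N^2})$. This follows from (13), applied to each entry with $a=\eta^{-1/2}$. If its gradient norm stayed at most $\epsilon_*$, its displacement would be at most $4\tau\epsilon_*+O(\sqrt\eta)<\rho$. This proves the claim.

**Step 6. Counting windows.** Divide the time after $t_1$ into $J$ windows of $m$ steps, where $J$ is a power of $N$. Call a window *active* if it contains a time with $\|g\|>\epsilon_*$.

One step changes $g$ by $O(\eta)$. Each active window thus yields a stretch of $\gtrsim1/\eta$ steps with $\|g\|\ge\epsilon_*/2$. We may take this stretch shorter than $m$, so each step is counted at most three times. For large $K$ we have $(J+1)m\le\eta^{-2}$. By (17), the number of active windows is $O(1)$, with an exponent independent of $J$.

By Theorem 2 and Step 5, each window either starts within $\epsilon_*/\lambda$ of $\mathcal S$, or is active with conditional probability at least some $p_0\gtrsim1$. Count windows after the stopping time of Step 1 as being of the first kind. Azuma's inequality shows that at least $Jp_0/2$ windows are of one of these two kinds, except with probability $e^{-Jp_0^2/8}$.

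Choose $J$ so that this probability is below $e^{-N^2}$ and $Jp_0/2$ exceeds the bound on active windows. Outside the exceptional events, some window starts within $\epsilon_*/\lambda$ of $\mathcal S$. Step 4 then gives $\operatorname{dist}(C_t,\mathcal S)\lesssim\sqrt\eta$ for all $t\ge t_1+O(1/\eta)$ up to $e^{2N}$.

The exceptional events have total probability $O(e^{2N-N^2})\le e^{-N}$. Taking $K$ sufficiently large proves (3). ∎
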